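\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\theoremstyle{remark}
\newtheorem{dfn}[thm]{\bf Definition}
\newtheorem{exam}[thm]{\bf Example}
\numberwithin{equation}{section}

\begin{document}
\title[Exact simulation of finite Markov models]
{Exact simulation of finite Markov models\\ and the dually flat structure}
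\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary~62B15; Secondary~53B12, 60J10}
\keywords{information geometry, Markov chains, comparison of experiments, positive transition measures, $F$-divergences, the Perron-Frobenius root}

\begin{abstract}
The potential function of an exponential family of Markov chains is the logarithm of a Perron-Frobenius root. We show that it determines how much data from one Markov model can be produced, with no error, from data of another. A model here consists of $d$ distinct transition probabilities on a common strongly connected finite graph. Given two models, let $m(n)$ be the greatest length of a stationary path of the second which can be simulated from $n$ steps of the first without knowing the parameter. We prove that $Rn-C\log n\le m(n)\le Rn+C$, where $R$ is an infimum of the ratio of the two potentials, and that the logarithm cannot be removed in general. If both models are affinely independent in the natural parameters, as always happens for $d=2$, then $m(n)=Rn+O(1)$. In particular, two affinely independent models generate exponential families with the same divergence if and only if each simulates the other at the cost of a bounded number of observations.
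\end{abstract}

\maketitle

\section{Introduction}
Transition probabilities on a strongly connected graph form a dually flat manifold $\W$ \cite{Nagaoka}. This structure has been used for estimation \cite{HW}, and it is preserved by the Markov embeddings of Wolfer and Watanabe \cite{WW}. Nakajima \cite{Nakajima} extended it to the space of {\em positive transition measures}, which consists of the positive functions $f$ on the edges with Perron-Frobenius root $r(f)=1$. His aim was to find the statistical meaning of the dually flat structure, and he proposed to look for it in sufficiency and information monotonicity.

Invariance says that statistically equivalent models have the same geometry. In this paper we prove a converse, in Blackwell's exact sense \cite{Blackwell}, for models with finitely many parameter values. More generally, we compare any two such models.

Let $(w_1,\dots,w_d)$ and $(w'_1,\dots,w'_d)$ be two lists of distinct transition probabilities, possibly on different graphs. We observe $n$ steps of the stationary chain $w_i$, where $i$ is unknown, and we have to output a path with exactly the law of $m$ steps of $w'_i$. Let $m(n)$ be the largest possible $m$. The potential of the exponential family through $w_1,\dots,w_d$ is
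$$
\psi(t)=\log r(w_1^{t_1}\cdots w_d^{t_d}),\qquad t_1+\dots+t_d=1 .
$$
Let $R$ be the infimum of $\psi(t)/\psi'(t)$ over those $t$, other than the unit vectors, which have no negative coordinate or only one positive coordinate. Theorem \ref{thm:main} states that
$$
Rn-C\log n\le m(n)\le Rn+C
$$
for large $n$, and that $m(n)=Rn+O(1)$ if both exponential families have the full dimension $d-1$. A difference between the ranks of the two Fisher metrics can force a logarithmic loss (Example \ref{ex:log}). We deduce that equality of the dually flat structures is equivalent to mutual simulation with logarithmic loss, or with bounded loss in full dimension (Corollary \ref{cor:meaning}).

The closest earlier work concerns independent samples. Mu, Pomatto, Strack and Tamuz \cite{MPST} found the rate $R$ for $d=2$; see also Jensen \cite{Jensen}. Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} treated general $d$ by means of preordered semirings, and the above set of exponents is theirs; see also \cite{VTH}. These results concern the first order, $m(n)=Rn+o(n)$. To our knowledge, the bounded and logarithmic remainders are new even for independent samples. They contrast with approximate conversion of distributions, where a term of order $\sqrt n$ appears \cite{KH}.

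The use of large deviations to obtain stochastic dominance goes back to \cite{AN, Fritz, MPST}. At the critical rate $R$, however, the two potentials touch, and exponential estimates do not suffice. We turn the inequality between the potentials into a Lipschitz map which matches the likelihood vectors of the two models with controlled distortion of volume. A flow argument and a fixed point then give an exact Markov kernel.

In \S2 we fix the setting and state the results, and \S3 gives local estimates for the likelihood. Typical paths are compared in \S4 and atypical paths in \S5. The kernel is constructed in \S6. In \S7 we return to the $F$-divergences of \cite{Nakajima}.

\section{Finite Markov models and the dually flat structure}
We first recall some facts from \cite{Nagaoka, HW}. Let $(\X,\E)$ be a strongly connected finite directed graph, $\F^+$ the set of positive functions on $\E$, and $\W\subset\F^+$ the set of transition probabilities. Write $\mu_w$ for the stationary distribution of $w\in\W$. The map $T(w)=(\mu_w(x)w(x,y))_{(x,y)\in\E}$ is a diffeomorphism onto the set $M$ of positive probability vectors on $\E$ with equal marginals. The tangent space $M_0$ of $M$ has dimension $\nu=|\E|-|\X|$, and $M_0^\perp$ consists of the functions $u(y)-u(x)+\mathrm{const}$. The canonical divergence
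$$
\D(w,\hat w)=\sum_{(x,y)\in\E}\mu_w(x)w(x,y)\log\frac{w(x,y)}{\hat w(x,y)}
$$
has a positive definite Hessian as a function of $T(w)\in M$.

A {\em model} is a list $(w_1,\dots,w_d)$ of $d\ge2$ distinct points of $\W$. Let $e_1,\dots,e_d$ be the unit vectors of $\R^d$, let $\one$ denote a vector of ones, and put
$$
H=\{t\in\R^d\mid t\cdot\one=1\},\qquad H_0=\one^\perp .
$$
Let $\pi:\R^d\to H_0$ be the orthogonal projection. For $t\in H$ we set
$$
f_t=\prod_iw_i^{t_i}\in\F^+,\qquad \psi(t)=\log r(f_t),\qquad
w^t(x,y)=\frac{f_t(x,y)v_t(y)}{r(f_t)v_t(x)} .
$$
Here the product is entrywise, and $v_t$ is the right Perron-Frobenius vector, normalized to be $1$ at a fixed state. Thus $e^{-\psi(t)}f_t$ is the positive transition measure on the ray through $f_t$, and $\{w^t\}$ is the exponential family with $w^{e_i}=w_i$. Direct substitution gives
\begin{equation}\label{eq:var}
\sum_it_i\D(w,w_i)=\D(w,w^t)-\psi(t)\qquad(w\in\W).
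\end{equation}
Hence the analytic function $\psi$ is convex, and
\begin{equation}\label{eq:grad}
\psi(t)=t\cdot a(t),\qquad \nabla\psi(t)=\pi a(t)=\ell(T(w^t)),
\end{equation}
where $a_i(t)=-\D(w^t,w_i)$ and $\ell(\eta)=\pi\big(\sum_e\eta_e\log w_i(e)\big)_i$. The Hessian of $\psi$ is the Fisher metric:
\begin{equation}\label{eq:fisher}
\xi\cdot\nabla^2\psi(t)\xi=\sum_{e\in\E}T(w^t)_e\,\big(\partial_\xi\log w^t(e)\big)^2\qquad(\xi\in H_0).
\end{equation}
Its kernel is $\{\xi\mid\sum_i\xi_i\log w_i\in M_0^\perp\}$, so its range is $\ell(M_0)$ for every $t$.

\begin{dfn}
The {\em rank} of the model is $\rho=\dim\ell(M_0)$. The model is {\em regular} if $\rho=d-1$, that is, if $w_1,\dots,w_d$ are affinely independent in the natural parameters of $\W$. Every model with $d=2$ is regular.
\end{dfn}

We use the closed convex sets
$$
A_0=\{t\in H\mid t_j\ge0\mbox{ for all }j\},\qquad
A_i=\{t\in H\mid t_j\le0\mbox{ for all }j\ne i\}\quad(1\le i\le d),
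$$
and we put $\Delta(t)=\min_i|t-e_i|$. Throughout, $c$ and $C$ denote positive constants which depend only on the models and may change from line to line. Since $|t|\ge d^{-1/2}$ on $H$, a factor $e^{C|t|}$ absorbs any constant.

\begin{lem}\label{lem:basic}
The following hold for $t\in H$.
\begin{enumerate}
\item All entries of $w^t$, $\mu_{w^t}$, $v_t$ and $1/v_t$ are at least $e^{-C|t|}$.
\item $|\nabla\psi(t)|\le C$ and $\|\nabla^2\psi(t)\|\le e^{C|t|}$. For a regular model, $\nabla^2\psi(t)\ge e^{-C|t|}$.
\item $\psi(t)\le-c(1-|t|^2)$ on $A_0$, and $\psi(t)\ge c(t_i-1)$ on $A_i$. In particular, $c\Delta\le|\psi|\le C\Delta$ on all these sets.
\end{enumerate}
\end{lem}
\begin{proof}
The entries of $f_t$ and the number $r(f_t)$ are $e^{O(|t|)}$. Apply the inequalities $r(f_t)v_t(x)\ge f_t(x,y)v_t(y)$ and $\mu_{w^t}(y)\ge\mu_{w^t}(x)w^t(x,y)$ along paths to get (1).

By (1), the expected hitting times of $w^t$ are at most $e^{C|t|}$. Therefore
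\begin{equation}\label{eq:poisson}
\max u-\min u\le e^{C|t|}\max|u-w^tu|\qquad(u:\X\to\R).
\end{equation}
With $u=\partial_\xi\log v_t$, the score in \eqref{eq:fisher} is $\sum_i\xi_i\log w_i(x,y)-\partial_\xi\psi+u(y)-u(x)$. Its conditional mean given $x$ is zero, and $\nabla\psi$ is bounded by \eqref{eq:grad}. So $u-w^tu=O(|\xi|)$, which gives the upper bound in (2). For a regular model, the class of the score modulo $M_0^\perp$ has norm at least $c|\xi|$, which gives the lower bound.

On $A_i$, convexity at $e_i$ gives $\psi(t)\ge\sum_{j\ne i}|t_j|\D(w_i,w_j)$. By \eqref{eq:grad}, $\psi((e_i+e_j)/2)<0$ for $i\neq j$. A point of $A_0$ is the convex combination $t=\sum_{i,j}t_it_j(e_i+e_j)/2$, so $\psi(t)\le-c\sum_{i\ne j}t_it_j$. This proves (3).
\end{proof}

Let $P^n_w$ be the law of a stationary path $\omega=(x_0,\dots,x_n)$ of $w$. Take a second model $(w'_1,\dots,w'_d)$ on a graph $(\X',\E')$, and mark its objects with a prime.

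\begin{dfn}
Let $m(n)$ be the largest $m$ for which there is a Markov kernel $K$, independent of $i$, such that $P^n_{w_i}K=P^m_{w'_i}$ for all $i$. Put
$$
R=\inf\left\{\frac{\psi(t)}{\psi'(t)}\ \middle|\ t\in A_0\cup\dots\cup A_d,\ \Delta(t)>0\right\}.
$$
\end{dfn}

By Lemma \ref{lem:basic} (3), we have $0<R<\infty$ and
\begin{equation}\label{eq:order}
\psi\le R\psi'\ \mbox{ on }A_0,\qquad \psi\ge R\psi'\ \mbox{ on }A_1,\dots,A_d .
\end{equation}

\begin{thm}\label{thm:main}
For any two models with the same $d$, there is a constant $C$ such that for all large $n$
$$
Rn-C\log n\le m(n)\le Rn+C .
$$
If both models are regular, then $|m(n)-Rn|\le C$ for all large $n$. There are two models with $d=4$ for which $Rn-m(n)$ is of exact order $\log n$.
\end{thm}

\begin{cor}\label{cor:meaning}
For two models with the same $d$, the following are equivalent.
\begin{enumerate}
\item $\D(w^t,w^u)=\D(w'^{\,t},w'^{\,u})$ for all $t,u\in H$.
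\item $r(f_t)=r(f'_t)$ for all $t\in H$.
\item $m(n)\ge n-o(n)$ in both directions of simulation.
\item $m(n)\ge n-O(\log n)$ in both directions.
\end{enumerate}
If the models are regular, then $O(\log n)$ may be replaced by $O(1)$.
\end{cor}
\begin{proof}
By \eqref{eq:var}, $\D(w^t,w^u)$ is the Bregman divergence of $\psi$. So (1) says that $\psi-\psi'$ is affine. This is (2), because both potentials vanish at every $e_i$. By Theorem \ref{thm:main}, (2) implies (4), with $O(1)$ in the regular case. Clearly (4) implies (3). Under (3), both rates are at least $1$. Then $\psi=\psi'$ on $A_0$, and hence on $H$ by analyticity.
\end{proof}

The upper bound in Theorem \ref{thm:main} is the usual data processing argument. The homogeneous function $p\mapsto\prod_ip_i^{t_i}$ is concave for $t\in A_0$ and convex for $t\in A_1\cup\dots\cup A_d$. So for these $t$, a Markov kernel cannot increase $|\log\sum_\omega\prod_iP^n_{w_i}(\omega)^{t_i}|$. We have
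\begin{equation}\label{eq:tilt}
\prod_iP^n_{w_i}(\omega)^{t_i}
=e^{n\psi(t)}\,\frac{v_t(x_0)\prod_i\mu_{w_i}(x_0)^{t_i}}{v_t(x_n)\,\mu_{w^t}(x_0)}\,P^n_{w^t}(\omega).
\end{equation}
The logarithm of the fraction is $O(|t|)$, is smooth in $t$, and vanishes at each $e_i$. It is therefore $O(\Delta(t))$. If $m$ steps can be simulated, we get
$$
m|\psi'(t)|\le n|\psi(t)|+C\Delta(t)\le(n+C')|\psi(t)|,
$$
and so $m\le R(n+C')$.

\section{Local estimates for the likelihood}
From now on $n$ is sufficiently large. Let $\Omega$ be the set of paths of length $n$, and write $P_i=P^n_{w_i}$. For $B\subset\Omega$, let $P(B)$ be the vector $(P_i(B))_i$. The {\em likelihood vector} of a path is $L(\omega)=\pi\log P(\omega)\in H_0$.

The {\em type} of a path consists of its endpoints and its edge counts $N=(N_{xy})$. It determines $L$, and $L=\ell(N)+O(1)$. There are at most $n^C$ types. Put $N_x=\sum_yN_{xy}$. By Whittle's formula \cite{Whittle}, the probability of a type under $P^n_w$ is
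\begin{equation}\label{eq:whittle}
\mu_w(x_0)\,\vartheta\,\frac{\prod_xN_x!}{\prod_eN_e!}\prod_ew(e)^{N_e},\qquad n^{-|\X|}\le\vartheta\le1 .
\end{equation}
Every positive integer vector $N$ of total $n$ which satisfies the flow equations from $x_0$ to $x_n$ is a type. For such $N$, the factor $\vartheta$ is the sum of $\prod N_{xy}/N_x$ over the spanning trees directed towards $x_n$. Set
$$
\I(N)=\sum_{(x,y)\in\E}N_{xy}\log\frac{N_{xy}}{N_xw(x,y)} .
$$
Then \eqref{eq:whittle} lies between $n^{-C}\mu_w(x_0)e^{-\I(N)}$ and $e^{-\I(N)}$. The point of the next lemma is its uniformity in $t$.

\begin{lem}\label{lem:local}
There is a constant $C_0$ such that the sets $B_t=\{\omega\mid|L(\omega)-n\nabla\psi(t)|\le C_0\}$ satisfy, for all $t\in H$ and $x\in H_0$,
$$
P^n_{w^t}(B_t)\ge e^{-C|t|}n^{-\rho/2},\qquad P^n_{w^t}(|L-x|\le1)\le e^{C|t|}n^{-\rho/2}.
$$
\end{lem}
\begin{proof}
Let $w=w^t$ and $\eta=T(w)$. Call a type {\em central} if $N_e\ge n\eta_e/2$ for all $e$. By \eqref{eq:whittle}, Stirling's formula and Lemma \ref{lem:basic} (1), a central type has probability $e^{O(|t|)}n^{-\nu/2}e^{-\I(N)}$.

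Put $\delta_{xy}=N_{xy}-N_xw(x,y)$, so that $|\delta|\le C|N-n\eta|$. For any $u:\X\to\R$,
$$
\sum_xN_x(u-wu)(x)=u(x_0)-u(x_n)+\sum_{x,y}\delta_{xy}u(y).
$$
Choose $u$ with $u-wu=1_{\{x\}}-\mu_w(x)$ and use \eqref{eq:poisson}. This gives $|N-n\eta|\le e^{C|t|}(|\delta|+1)$. Pinsker's inequality and the $\chi^2$ bound, applied to each row, now yield
\begin{equation}\label{eq:quad}
e^{-C|t|}\frac{|N-n\eta|^2}{n}-C\le\I(N)\le e^{C|t|}\frac{|N-n\eta|^2}{n}.
\end{equation}
The left inequality holds for all types and the right one for central types.

The noncentral types have total probability at most $n^C\exp(-ne^{-C|t|})\le e^{C'|t|}n^{-\rho/2}$. The types with $|L-x|\le1$ lie within a bounded distance of an affine space of dimension $\nu-\rho$. By \eqref{eq:quad}, the sum of $e^{-\I(N)}$ over them is at most $e^{C|t|}n^{(\nu-\rho)/2}$. The second estimate follows.

Every point of $nM$ lies within a bounded distance of a type. To see this, decompose the point into simple cycles and round the multiplicities down. Insert these cycles into a fixed closed path through all states, and correct the length by a bounded number of steps.

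Put $\varrho=e^{-C_1|t|}\sqrt n$ with $C_1$ large. If $\varrho\ge1$, consider the disc of radius $\varrho$ about $n\eta$ in $n\eta+(M_0\cap\ker\ell)$. It gives at least $c\varrho^{\nu-\rho}$ central types in $B_t$, all with $\I(N)\le1$, and the first estimate follows. If $\varrho<1$, take one type at a bounded distance from $n\eta$. Since $\I(n\eta)=0$, the modulus of continuity of $x\log x$ gives $\I(N)\le C(|t|+\log n)$. Here $\log n\le2C_1|t|$, so this type has probability at least $e^{-C|t|}$.
\end{proof}

Partition $H_0$ into congruent cubes of diameter $1$, and call their nonempty preimages under $L$ {\em cells}. There are at most $n^C$ cells. On a cell, or on a set $B_t$, the vectors $P(\omega)$ are proportional up to bounded factors. Hence \eqref{eq:tilt} gives $t\cdot\log P(B)=n\psi(t)+\log P^n_{w^t}(B)+O(|t|)$ for such a set $B$. Lemma \ref{lem:local} then shows, for all $t\in H$ and all cells $\sigma$, that
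\begin{align}
t\cdot\log P(B_t)&\ge n\psi(t)-\tfrac\rho2\log n-C|t|,\qquad \pi\log P(B_t)=n\nabla\psi(t)+O(1),\label{eq:ball}\\
t\cdot\log P(\sigma)&\le n\psi(t)-\tfrac\rho2\log n+C|t|.\label{eq:cell}
\end{align}
By \eqref{eq:grad} and \eqref{eq:ball}, we also have
\begin{equation}\label{eq:ballmass}
\log P_i(B_t)\ge-n\D(w^t,w_i)-\tfrac\rho2\log n-C|t| .
\end{equation}

\section{Comparison of typical paths}
For the proof of the lower bounds we take
$$
m=R(n-k)\in\mathbb Z,\qquad k_0\le k\le n^{1/3},\qquad h=c_0k,
$$
where $c_0\le1$ is a sufficiently small constant and $k_0$ is a sufficiently large one. No constant below depends on $k$. Let $\Omega'$ be the set of paths of length $m$ in the second graph, and write $Q_i=P^m_{w'_i}$.

The next lemma is a form of the standard inequality for a projected gradient step (cf.\ \cite{Nesterov}). We write $\Pi_A$ for the nearest point projection onto a closed convex set $A$.

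\begin{lem}\label{lem:field}
Let $G$ be a $C^2$ function on a Euclidean space, let $\beta>0$, and put
$$
t^*=\Pi_A\big(t-\nabla G(t)/\beta\big),\qquad V(t)=\nabla G(t)-\beta(t-t^*).
$$
Suppose that $G(t^*)\ge0$ and that $\|\nabla^2G\|\le\beta$ on the segment $[t,t^*]$. Then
$$
V(t)\cdot(u-t^*)\ge0\quad(u\in A),\qquad G(t)\ge V(t)\cdot(t-t^*)+\tfrac\beta2|t-t^*|^2 .
$$
\end{lem}
\begin{proof}
The first inequality characterizes the projection. The second is a rearrangement of $0\le G(t^*)\le G(t)-\nabla G(t)\cdot(t-t^*)+\frac\beta2|t-t^*|^2$.
\end{proof}

Let $\Gamma$ be the standard Gaussian measure in a fixed dimension, and let $B^a$ be the closed $a$-neighborhood of a Borel set $B$. Among sets of given measure, half-spaces minimize $\Gamma(B^a)$ \cite{Borell}. Together with the Gaussian tail estimate, this gives, for $0<p=\Gamma(B)\le1/2$, $\lambda=\sqrt{\log(1/p)}$ and $0<a\le1$,
\begin{equation}\label{eq:gauss}
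\int_B(1+|z|)\,d\Gamma\le Cp\lambda,\qquad \Gamma(B^a)\ge p(1+ca\lambda),\qquad 1-\Gamma((B^c)^a)\le pe^{-ca\lambda}.
\end{equation}
The following lemma plays the role of the quantile coupling in \cite{KMT}.

\begin{lem}\label{lem:coupling}
Suppose that the law $\mu$ of $Y$ has density $1+O((1+|z|)/\sqrt n)$ with respect to $\Gamma$ on a ball $|z|\le c\sqrt n$, and has exponentially small mass outside it. Then $Y$ can be coupled with a standard Gaussian vector $Z$ so that $|Y-Z|\le C/\sqrt n$ with probability at least $1-e^{-c'n}$.
\end{lem}
\begin{proof}
By Strassen's theorem \cite{Strassen}, it is enough to show that $\mu(B)\le\Gamma(B^a)+e^{-c'n}$ for all closed $B$, where $a=C'/\sqrt n$ and $C'$ is large. If $\Gamma(B)\le1/2$, this follows from the first two inequalities of \eqref{eq:gauss}. Otherwise put $p=\Gamma(B^c)$, which we may assume to be positive. Then
$$
\mu(B^c)\ge p(1-C\lambda/\sqrt n)-e^{-cn},\qquad 1-\Gamma(B^a)\le pe^{-ca\lambda}.
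$$
If $C\lambda\le\sqrt n/2$, the claim follows from $e^{-2x}\le1-x$ on $[0,1/2]$. If not, $p$ is exponentially small and the claim is trivial.
\end{proof}

Fix $i$, and put
$$
X(\omega)=\Big(\log\frac{P_i(\omega)}{P_j(\omega)}\Big)_{j\ne i},\qquad
X'(\omega')=\Big(\log\frac{Q_i(\omega')}{Q_j(\omega')}\Big)_{j\ne i}.
$$
Vectors are ordered coordinatewise. An {\em upper set} is a Borel set $U$ such that $x\in U$ and $y\ge x$ imply $y\in U$. Its complement is a {\em lower set}.

\begin{prop}\label{prop:typical}
For every upper set $U\subset\R^{d-1}$, with $p=Q_i(X'\in U)$, we have
$$
P_i(X\in U+h\one)\ge p+\frac{\min(p,1-p)}{\sqrt n}-e^{-cn}.
$$
\end{prop}
\begin{proof}
{\em Step 1: reduction.} Let $\Lambda_1(s)$ and $\Lambda_2(s)$ be the values of $\psi$ and $R\psi'$ at $e_i+\sum_{j\ne i}s_j(e_i-e_j)$, and put $G=\Lambda_1-\Lambda_2$. By \eqref{eq:order}, $G(s)\ge0$ for $s\ge0$, and $G(s)\le0$ for small $s\le0$. In particular,
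$$
\partial_jG(0)=\D(w_i,w_j)-R\D(w'_i,w'_j)\ge0 .
$$
Let $J$ be the set of $j$ for which equality holds. For $j\notin J$, choose $b_j$ strictly between the two terms. By \eqref{eq:quad}, we have $X'_j\le nb_j$ and $X_j\ge nb_j+h$ outside events of probability $e^{-cn}$. Replacing $U$ by its section at $(nb_j)_{j\notin J}$, we may therefore discard these coordinates. If $J$ is empty, we are done.

On $\R^J$ we have $\nabla G(0)=0$. The quadratic form $\nabla^2G(0)$ is both nonnegative and nonpositive on the positive orthant, so it vanishes. Thus $\Lambda_1$ and $\Lambda_2$ have the same gradient $\bar x$ at $0$, with positive entries, and the same Hessian at $0$. Let $\Sigma\subset\R^J$ be the range of this Hessian.

Subtract $\bar x\cdot s$ from both functions. By the description of the kernel of \eqref{eq:fisher}, they now depend only on the projection of $s$ to $\Sigma$. Let $I_1,I_2$ be their Legendre transforms near $0\in\Sigma$. By the Morse lemma there are local diffeomorphisms $\phi_a$ of $\Sigma$, for $a=1,2$, with $I_a(\phi_a(z))=|z|^2/2$. They satisfy $|\det D\phi_1(0)|=|\det D\phi_2(0)|$. Put
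$$
F_a(\tau,z)=\tau\bar x+\tau\phi_a(z/\sqrt\tau)\qquad(|z|\le\varrho\sqrt\tau),
$$
where $\varrho$ is a small constant. This map is $C\sqrt\tau$-Lipschitz in $z$, and $\partial_\tau F_a=\bar x+O(\varrho)\ge\bar x/2$.

{\em Step 2: Gaussian representation.} We claim that there are couplings with a standard Gaussian vector $Z$ in $\Sigma$ such that
\begin{equation}\label{eq:repr}
X=F_1(n,Z)+O(1),\qquad X'=F_2(n-k,Z)+O(1),
\end{equation}
each with probability at least $1-e^{-cn}$.

Take $w=w_i$ and $\eta^0=T(w_i)$ in \eqref{eq:whittle}. By Stirling's formula, a type with $N/n$ near $\eta^0$ has probability
$$
c_{x_0x_n}n^{-\nu/2}e^{-\I(N)}\big(1+O(|N/n-\eta^0|+1/n)\big).
$$
For fixed endpoints, the integer solutions of the flow equations with total $n$, if there are any, form a coset of the lattice $M_0\cap\mathbb Z^\E$. Add to $N$ a bounded vector, depending only on the endpoints, which moves it into $n\eta^0+M_0$. Add also an independent vector which is uniform on a fundamental domain of the lattice, and divide by $n$. The function $\I$ is homogeneous of degree one, and its gradient vanishes at $\eta^0$. Hence the resulting random point has density
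$$
c_ne^{-n\I(\eta)}\big(1+O(|\eta-\eta^0|+1/n)\big)
$$
on a fixed neighborhood of $\eta^0$ in $M$, for some number $c_n$. By \eqref{eq:quad}, its mass outside this neighborhood is exponentially small.

Consider the affine map $y(\eta)=\big(\sum_e\eta_e\log\frac{w_i(e)}{w_j(e)}\big)_{j\in J}-\bar x$. Its differential maps $M_0$ onto $\Sigma$. By \eqref{eq:var} and convex duality, the minimum of $\I$ on the fiber over $y$ is $I_1(y)$. The Morse lemma with parameters gives coordinates $(z,z')$ on $M$ near $\eta^0$ in which $y=\phi_1(z)$ and $\I=(|z|^2+|z'|^2)/2$. Then $Y=\sqrt n\,(z,z')$ satisfies the hypothesis of Lemma \ref{lem:coupling}; the normalizing constant is $1+O(n^{-1/2})$ because the total mass is $1$. This proves the first formula of \eqref{eq:repr}. The second follows in the same way from $m=R(n-k)$, using the chart $z\mapsto\phi_2(\sqrt Rz)/R$.

{\em Step 3: a monotone map.} Let $A$ be the projection of the positive orthant of $\R^J$ to $\Sigma$. This cone is finitely generated, so near $0$ we have $G\ge0$ on $A$ and $G\le0$ on $-A$. Since $G$ vanishes to the second order at $0$, Lemma \ref{lem:field} applies at small $s\neq0$ with $\beta=C|s|$. Put $V(0)=0$. As $A$ is a cone,
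$$
V(s)=\nabla G(s)-\beta s+\Pi_A(\beta s-\nabla G(s)),\qquad V(s)\ge0,\qquad V(s)\cdot s\le G(s).
$$
The local Lipschitz constant of $V$ at $s$ is $O(|s|)$.

Put $\Phi(y)=y-V(s)$, where $s=\nabla I_1(y)$. Then $\Phi$ is a bi-Lipschitz map between neighborhoods of $0$, its Jacobian is $1+O(|y|)$, and
$$
\Phi(y)\le y,\qquad I_2(\Phi(y))\ge s\cdot\Phi(y)-\Lambda_2(s)=I_1(y)+G(s)-s\cdot V(s)\ge I_1(y).
$$
So $\phi_2^{-1}\circ\Phi\circ\phi_1$ does not decrease the norm, and its absolute Jacobian is $1+O(|z|)$.

Write $[B]_a$ for the preimage of $B$ under $F_a(n-k,\cdot)$. For upper sets $U$ and lower sets $O$ we have
$$
\Gamma[U]_2\le\int_{[U]_1}\Big(1+\frac{C|z|}{\sqrt n}\Big)d\Gamma,\qquad
\Gamma[O]_1\le\int_{[O]_2}\Big(1+\frac{C|z|}{\sqrt n}\Big)d\Gamma .
$$
The first inequality is the change of variables just constructed. The second is the same argument with $-G$ and $-A$, and with the indices interchanged. We deduce that
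\begin{equation}\label{eq:dom}
\Gamma[U]_2\le\Gamma[U-C_2\one]_1+e^{-cn}
\end{equation}
for a large constant $C_2$. If $\Gamma[U]_1\le1/2$, this follows from the first inequality, \eqref{eq:gauss} and the Lipschitz bound for $F_1$. Next put $O=(U-C_2\one)^c$. If $\Gamma[O]_2\le1/2$, the second inequality gives in the same way $\Gamma[O]_1\le\Gamma[U^c]_2+e^{-cn}$, and we take complements. In the remaining case, $\Gamma[U]_2<1/2<\Gamma[U]_1$.

{\em Step 4: conclusion.} The function $\chi(p)=p+\min(p,1-p)/\sqrt n$ is increasing and $2$-Lipschitz. By \eqref{eq:gauss}, $\Gamma(B^{C/\sqrt n})\ge\chi(\Gamma(B))$ for all $B$. With \eqref{eq:repr} and \eqref{eq:dom}, this gives $\Gamma[U-C\one]_1\ge\chi(p)-e^{-cn}$. Finally, $F_1(n,z)\ge F_1(n-k,z)+k\bar x/2$, and $k\bar x/2\ge(h+C)\one$ by the choice of $c_0$ and $k_0$. Another use of \eqref{eq:repr} completes the proof.
\end{proof}

\section{Comparison of atypical paths}
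Proposition \ref{prop:typical} says nothing about events of probability less than $e^{-cn}$, but an exact simulation must reproduce them too. In the next statement, $\Xi=C$ if both models are regular, and $\Xi=n^C$ otherwise.

\begin{prop}\label{prop:match}
{\rm(1)} For each $i$, we can assign a point $t_\sigma\in H$ to every cell $\sigma\subset\Omega'$ so that $X(\omega)\ge X'(\omega')+(h-C)\one$ for $\omega\in B_{t_\sigma}$ and $\omega'\in\sigma$, and so that for every $\omega\in\Omega$
$$
\sum_{\sigma:\,\omega\in B_{t_\sigma}}W_\sigma\frac{Q_i(\sigma)}{P_i(B_{t_\sigma})}\le\Xi,
\qquad W_\sigma=\exp\big(ch|t_\sigma-e_i|+\tfrac n2\dist(t_\sigma,A_i)^2\big).
$$

{\rm(2)} We can assign a point $t_\sigma\in H$ to every cell $\sigma\subset\Omega$ so that for every $j$ and $\omega'\in\Omega'$
$$
\sum_{\sigma:\,\omega'\in B'_{t_\sigma}}e^{ch|t_\sigma-e_j|}\frac{P_j(\sigma)}{Q_j(B'_{t_\sigma})}\le\Xi .
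$$
\end{prop}
\begin{proof}
We prove both parts together. For (1), put $A=A_i$ and $\gamma(t)=h(e_i-\one)$. For (2), put $A=A_0$ and $\gamma(t)=h(\one-t)$, and interchange the names of the two models and of $n$ and $m$. Set
$$
g(t)=t\cdot\gamma(t),\qquad nG=n\psi-m\psi'-2g .
$$
In the original notation, $n\psi-m\psi'=k\psi+(n-k)(\psi-R\psi')$. Hence \eqref{eq:order} and Lemma \ref{lem:basic} (3) show that $G\ge0$ on $A$ in both cases, if $c_0$ is small.

Let $j$ be any index with $e_j\in A$, and write $\delta=\dist(t,A)$. On $A$ we have $g+\gamma_j\ge ch|t-e_j|$. On all of $H$, this holds up to an error $Ch(\delta+\delta^2)$. As $h^2=o(n)$, we get
\begin{equation}\label{eq:gain}
E_j(t):=g(t)+\gamma_j(t)+n\delta^2\ge ch|t-e_j|+\tfrac n2\delta^2-1 .
\end{equation}

We apply Lemma \ref{lem:field} on $H$. Since $|\nabla G(t)|\le C|t|$, we have $|t^*|\le C|t|$ for any $\beta\ge1$. By Lemma \ref{lem:basic} (2) we may take $\beta=e^{C|t|}\ge2$. Then $V$ is $e^{Cb}$-Lipschitz on $\{|t|\le b\}$. The two inequalities of Lemma \ref{lem:field} give
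\begin{equation}\label{eq:V}
(t-e_j)\cdot V(t)\le G(t)-\delta^2 .
\end{equation}

For a cell $\sigma$, put $x_\sigma=\pi\log Q(\sigma)$. We choose $t_\sigma$ as a solution of
\begin{equation}\label{eq:solve}
n\nabla\psi(t)-nV(t)-\pi\gamma(t)-x_\sigma=0 .
\end{equation}
To see that a solution exists, pair the left side with $t-e_j$. By convexity, $(t-e_j)\cdot\nabla\psi(t)\ge\psi(t)$. By \eqref{eq:V} and \eqref{eq:cell}, the pairing is therefore at least $E_j(t)-C|t|+\log Q_j(\sigma)$. If $k_0$ is large, \eqref{eq:gain} makes this positive on a large sphere about $e_j$. Brouwer's theorem gives a zero.

Let $t=t_\sigma$ and $z=\log P(B_t)-\log Q(\sigma)\in\R^d$. From \eqref{eq:ball}, \eqref{eq:cell} and \eqref{eq:solve},
$$
\pi z=nV(t)+\pi\gamma(t)+O(1),\qquad t\cdot z\ge nG(t)+2g(t)-\tfrac{\rho-\rho'}2\log n-C|t| .
$$
Since $z_j=t\cdot z-(t-e_j)\cdot\pi z$, inequality \eqref{eq:V} yields
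\begin{equation}\label{eq:ratio}
\log\frac{P_j(B_t)}{Q_j(\sigma)}\ge E_j(t)-\tfrac{\rho-\rho'}2\log n-C|t| .
\end{equation}
In case (1), each $e_i-e_l$ with $l\ne i$ is a recession direction of $A_i$, so $(e_i-e_l)\cdot V(t)\ge0$. Pairing \eqref{eq:solve} with $e_i-e_l$ gives the stated inequality between $X$ and $X'$.

It remains to count the cells with $\omega\in B_{t_\sigma}$. In general there are at most $n^C$, and the result follows from \eqref{eq:gain} and \eqref{eq:ratio}. Here the term $C|t|\le C|t-e_j|+C$ is absorbed by decreasing $c$, because $h$ is large.

Suppose that both models are regular, so that $\rho=\rho'$. Let $\sigma,\tilde\sigma$ be two such cells with $|t_\sigma|,|t_{\tilde\sigma}|\le b$. Then $|\nabla\psi(t_\sigma)-\nabla\psi(t_{\tilde\sigma})|\le C/n$. Lemma \ref{lem:basic} (2) gives $|t_\sigma-t_{\tilde\sigma}|\le e^{Cb}/n$, and \eqref{eq:solve} gives $|x_\sigma-x_{\tilde\sigma}|\le e^{Cb}$. So there are at most $e^{Cb}$ such cells. It follows that $\sum_{\sigma:\,\omega\in B_{t_\sigma}}e^{-C'|t_\sigma|}\le C$ for a suitable $C'$. The additional term $C'|t|$ is absorbed as before.
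\end{proof}

\section{Exact simulation}
We now prove the lower bounds in Theorem \ref{thm:main}. A path first receives a random label $i$, and is then transported so as to reproduce $Q_i$. Paths with label $i$ also contribute a little under each $P_j$ with $j\ne i$. We subtract these contributions in advance by means of a fixed point.

\subsection{Labels and constants}
The points $\nabla\psi(e_i)$ are distinct, since
$$
(e_i-e_j)\cdot(\nabla\psi(e_i)-\nabla\psi(e_j))=\D(w_i,w_j)+\D(w_j,w_i).
$$
Choose $\varrho>0$ so small that the sets $\Omega_i=\{|L/n-\nabla\psi(e_i)|\le\varrho\}$ are disjoint. By the {\em regular case} we mean that both models are regular. In that case, strict convexity allows us to require also that $|t-e_j|\le1/2$ whenever $B_t$ meets $\Omega_j$. Put
$$
(\theta,\ve)=\begin{cases}(e^{-n/8},\ 1/(4d))&\mbox{in the regular case},\\ (n^{-2}/\Xi,\ 1/n)&\mbox{otherwise}.\end{cases}
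$$
On $\Omega_j$, let $\lambda_j=1-(d-1)\theta$ and $\lambda_i=\theta$ for $i\ne j$. Outside $\bigcup_j\Omega_j$, let $\lambda_i=1/d$ for all $i$. Let $S_i$ be the measure $\lambda_iP_i$.

Choose $\kappa>0$ so small that $e^{-2\kappa n}$ bounds $P_i(\Omega_i^c)$, the error term of Proposition \ref{prop:typical}, and, in the regular case, $1-S_i(\Omega)$. Then
\begin{equation}\label{eq:supply}
S_i(B)\ge(1-d\theta)\big(P_i(B)-e^{-2\kappa n}\big)\qquad(B\subset\Omega).
\end{equation}
Let $\Theta_i$ be the union of the types whose $P_i$-probability is at least $e^{-\kappa n}$. Then $\Theta_i\subset\Omega_i$ and $P_i(\Theta_i^c)\le n^Ce^{-\kappa n}$. By \eqref{eq:ballmass}, there is $\delta_0>0$ such that
\begin{equation}\label{eq:near}
P_j(B_t)\ge e^{-\kappa n/2}\quad\mbox{and}\quad Q_j(B'_t)\ge e^{-\kappa n/2}\qquad\mbox{if }|t-e_j|\le\delta_0 .
\end{equation}

We choose $k$ last. Let $k_1$ be a large constant in the regular case, and a large constant times $\log n$ otherwise. Take $k\in[k_1,k_1+1/R]$ with $R(n-k)\in\mathbb Z$. It is enough to find a kernel $K$ with $P_jK=Q_j$ for all $j$.

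Write $\omega\succ_i\omega'$ if $X(\omega)\ge X'(\omega')+\log(1/\ve)\one$, that is, if
$$
\frac{P_j(\omega)}{P_i(\omega)}\le\ve\,\frac{Q_j(\omega')}{Q_i(\omega')}\qquad\mbox{for all }j\ne i.
$$
Our choice of $k$ makes $h-C\ge\log(1/\ve)$ in Proposition \ref{prop:match} (1).

\begin{lem}\label{lem:rare}
{\rm(1)} Let $U$ be an upper set with $p=Q_i(X'\in U)\le e^{-\kappa n}$, and put $\N=\{X\in U+\log(1/\ve)\one\}$. Then $S_i(\N)\ge p$.

{\rm(2)} There is a Markov kernel $K_0$ from $\Omega$ to $\Omega'$ such that, for all $i$, $j$ and $\omega'$,
$$
\sum_{\omega\notin\Theta_i}\lambda_i(\omega)P_j(\omega)K_0(\omega,\omega')\le\ve Q_j(\omega').
$$
\end{lem}
\begin{proof}
(1) Consider the cells $\sigma$ which meet $\{X'\in U\}$. Proposition \ref{prop:match} (1) gives $B_{t_\sigma}\subset\N$ for each of them. If one of them has $|t_\sigma-e_i|\le\delta_0$, then $S_i(\N)\ge e^{-\kappa n}$ by \eqref{eq:supply} and \eqref{eq:near}.

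Otherwise we claim that $\lambda_iW_\sigma\ge\Xi$ on $B_{t_\sigma}$. Outside the regular case, $\lambda_iW_\sigma\ge\theta e^{c\delta_0h}$, and the claim follows from the choice of $k$. In the regular case, if $B_{t_\sigma}$ meets some $\Omega_j$ with $j\ne i$, then $\dist(t_\sigma,A_i)\ge1/2$ and $W_\sigma\ge e^{c\delta_0h}/\theta$. So $\lambda_iW_\sigma\ge e^{c\delta_0h}/d$ on all of $B_{t_\sigma}$, and the claim follows again. Therefore
$$
p\le\sum_\sigma\sum_{\omega\in B_{t_\sigma}}P_i(\omega)\frac{Q_i(\sigma)}{P_i(B_{t_\sigma})}
\le\sum_{\omega\in\N}\frac{S_i(\omega)}{\Xi}\sum_{\sigma:\,\omega\in B_{t_\sigma}}W_\sigma\frac{Q_i(\sigma)}{P_i(B_{t_\sigma})}\le S_i(\N).
$$

(2) We use Proposition \ref{prop:match} (2). For $\omega\in\sigma$, let $K_0(\omega,\cdot)$ be $Q_1$ conditioned on $B'_{t_\sigma}$. Then $K_0(\omega,\omega')\le CQ_j(\omega')/Q_j(B'_{t_\sigma})$ for every $j$. Divide the sum in the statement by $Q_j(\omega')$, and split it into three parts.
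\begin{enumerate}
\item[--] The cells with $|t_\sigma-e_j|>\delta_0$ contribute at most $C\Xi e^{-c\delta_0h}$.
\item[--] In the other cells, the paths outside $\Theta_j$ contribute at most $n^Ce^{-\kappa n/2}$, by \eqref{eq:near}.
\item[--] Paths in $\Theta_j$ occur only if $j\ne i$. They have $\lambda_i=\theta$ and contribute at most $C\Xi\theta$.
\end{enumerate}
The total is at most $\ve$.
\end{proof}

\subsection{The kernel}
Let $\mathcal C$ be the set of lists $\zeta=(\zeta_1,\dots,\zeta_d)$ of measures on $\Omega'$ such that
$$
0\le\zeta_i\le2d\ve Q_i,\qquad \zeta_i(\Omega')=1-S_i(\Omega).
$$
This set is compact and convex, and it is nonempty by \eqref{eq:supply}.

\begin{lem}\label{lem:flow}
For each $\zeta\in\mathcal C$ and each $i$, there is a function $K_i\ge0$ on $\Omega\times\Omega'$ such that
\begin{enumerate}
\item $\sum_{\omega'}K_i(\omega,\omega')=\lambda_i(\omega)$ and $P_iK_i=Q_i-\zeta_i$,
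\item $K_i(\omega,\omega')\le1_{\Theta_i^c}(\omega)\lambda_i(\omega)K_0(\omega,\omega')$ unless $\omega\succ_i\omega'$.
\end{enumerate}
\end{lem}
\begin{proof}
We seek a flow $P_i(\omega)K_i(\omega,\omega')$ with supply $S_i$ and demand $Q_i-\zeta_i$. These have the same total mass. By the supply-demand theorem \cite{Gale}, the flow exists if
\begin{equation}\label{eq:cut}
S_i(\cA)\le(Q_i-\zeta_i)(\cB^c)+\sum_{\omega\in\cA\setminus\Theta_i}S_i(\omega)K_0(\omega,\cB)
\end{equation}
for all $\cA\subset\Omega$ and $\cB\subset\Omega'$ such that $\cA\times\cB$ contains no pair with $\omega\succ_i\omega'$.

If $\cA\cap\Theta_i$ is empty, \eqref{eq:cut} follows from Lemma \ref{lem:rare} (2) with $j=i$, because $\ve Q_i\le Q_i-\zeta_i$. So assume that $\cA$ meets $\Theta_i$. Let $U$ be the upper set generated by $X'(\cB)$, and put
$$
p=Q_i(X'\in U),\qquad q=\min(p,1-p),\qquad \N=\{X\in U+\log(1/\ve)\one\}.
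$$
Then $\cA\cap\N$ is empty and $Q_i(\cB)\le p$. Hence \eqref{eq:cut} holds whenever $S_i(\N)\ge p$. By Lemma \ref{lem:rare} (1), we may assume that $p>e^{-\kappa n}$.

The complement of $\N$ contains a whole type from $\Theta_i$, so $P_i(\N)\le1-e^{-\kappa n}$. On the other hand, Proposition \ref{prop:typical} gives $P_i(\N)\ge p+q/\sqrt n-e^{-2\kappa n}$. Thus
$$
q\ge\tfrac12e^{-\kappa n},\qquad P_i(\N)\ge p+\frac q{2\sqrt n}.
$$
If $p\le1/2$, then $S_i(\N)\ge p$ by \eqref{eq:supply}. If $p>1/2$, then $S_i(\cA)\le q-q/(2\sqrt n)$. In this case $\zeta_i(X'\notin U)$ is at most $e^{-2\kappa n}$ in the regular case, and at most $2dq/n$ otherwise. Both bounds are less than $q/(2\sqrt n)$. So
$$
S_i(\cA)\le(Q_i-\zeta_i)(X'\notin U)\le(Q_i-\zeta_i)(\cB^c),
$$
which proves \eqref{eq:cut}.
\end{proof}

Given $K_1,\dots,K_d$ as in Lemma \ref{lem:flow}, put $\hat\zeta_j=\sum_{i\ne j}P_jK_i$. The total mass of $\hat\zeta_j$ is $1-S_j(\Omega)$. For $i\ne j$, the pairs with $\omega\succ_i\omega'$ contribute to $P_jK_i(\omega')$ at most
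$$
\ve\,\frac{Q_j(\omega')}{Q_i(\omega')}\,P_iK_i(\omega')\le\ve Q_j(\omega').
$$
The other pairs contribute at most $\ve Q_j(\omega')$, by Lemma \ref{lem:rare} (2). Hence $\hat\zeta\in\mathcal C$.

Assign to $\zeta\in\mathcal C$ the set of all $\hat\zeta$ obtained in this way. All the constraints are linear and the $K_i$ are bounded, so this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a choice with $\hat\zeta=\zeta$. For this choice, $K=\sum_iK_i$ is a Markov kernel and
$$
P_jK=(Q_j-\zeta_j)+\hat\zeta_j=Q_j\qquad(1\le j\le d).
$$
Thus $m(n)\ge R(n-k)$, and both lower bounds of Theorem \ref{thm:main} are proved.

\subsection{The logarithmic loss}
\begin{prop}\label{prop:log}
If the infimum defining $R$ is attained at an interior point $t$ of $A_0$, then for large $n$
$$
m(n)\le Rn-\frac{\rho'-\rho}{2|\psi'(t)|}\log n+C .
$$
\end{prop}
\begin{proof}
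Let $m=m(n)$, which is $Rn+O(\log n)$. Put $b=P(B_t)$ and $\varphi(p)=\min_ip_i/b_i$. The function $\varphi$ is concave and homogeneous, so
$$
c\le\sum_{\omega\in B_t}\varphi(P(\omega))\le\sum_{\omega'\in\Omega'}\varphi(Q(\omega'))\le\sum_\sigma\varphi(Q(\sigma)),
$$
where $\sigma$ runs over the cells of $\Omega'$. Since all $t_i$ are positive,
$$
\varphi(p)\le\exp\big(t\cdot\log(p/b)-c|\pi\log(p/b)|\big).
$$
The factors $\exp(-c|\pi\log(Q(\sigma)/b)|)$ have a bounded sum. Now \eqref{eq:ball} and \eqref{eq:cell} give $c\le Cn^{(\rho-\rho')/2}e^{m\psi'(t)-n\psi(t)}$, and the exponent is $(Rn-m)|\psi'(t)|$.
\end{proof}

\begin{exam}\label{ex:log}
We regard independent samples as Markov chains on complete graphs. For $a\in\{0,1\}$, let $p_a$ give the masses $1/2$, $(1-\delta)/2$ and $\delta/2$ to the letters $*$, $a$ and $1-a$. The first model consists of the four products $p_a\otimes p_b$, and has rank $2$. The second model has four letters, and its $i$-th member gives mass $4^{-24}$ to the letter $i$ and equal masses to the others. It has rank $3$.

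We have $|\psi|\le\log4$ on $A_0$, while $|\psi'|\ge5\log4$ at the center of $A_0$. Hence $R\le1/5$. Also $|\psi'|\le C_3\Delta$ everywhere, with $C_3$ independent of $\delta$, and $|\psi'|\le\log4$ on the boundary of $A_0$.

Write $\psi(t)=\chi(u)+\chi(v)$, where $\chi(u)=\log\sum p_0^{1-u}p_1^u$, $u=t_{10}+t_{11}$ and $v=t_{01}+t_{11}$. On $A_0$, one of $u,v$ is at distance at least $c\Delta(t)$ from $\{0,1\}$. The function $-\chi$ is concave, vanishes at $0$ and $1$, and tends to $\log2$ pointwise on $(0,1)$ as $\delta\to0$. So for small $\delta$,
$$
|\psi|\ge\tfrac14\min(\log4,\ C_3\Delta)\quad\mbox{on }A_0.
$$
Thus $\psi/\psi'\ge1/4$ on the boundary of $A_0$ and near its vertices. The same holds on $A_1,\dots,A_4$ for small $\delta$, because every $\D(w_i,w_j)$ with $i\neq j$ tends to infinity. The infimum is therefore attained in the interior of $A_0$, and Proposition \ref{prop:log} gives $Rn-m(n)\ge c\log n$. This completes the proof of Theorem \ref{thm:main}.
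\end{exam}

\section{Discussions}
Theorem \ref{thm:main} measures the information in a finite Markov model by the Perron-Frobenius root on $\F^+$. We close with a consequence for divergences and with the limits of the result.

\subsection{Information monotonicity of $F$-divergences}
Let $F$ be strictly convex, with $F(1)=F'(1)=0$ and $F''(1)=1$. On $\W$, the $F$-divergence of \cite{Nakajima} is
$$
\D_F(w_1,w_2)=\sum_{e\in\E}T(w_1)_e\,F\big(w_2(e)/w_1(e)\big).
$$
It was suggested there that these divergences should be characterized by information monotonicity. If the admissible processing is exact simulation with bounded loss, only one of them is monotone.

\begin{cor}
The inequality $\D_F(w'_1,w'_2)\le\D_F(w_1,w_2)$ holds for all pairs of models with $d=2$ and $m(n)\ge n-O(1)$ if and only if $F(x)=-\log x+x-1$.
\end{cor}
\begin{proof}
For this $F$ we have $\D_F=\D$. Letting $t\to e_1$ in the definition of $R$ gives $1\le R\le\D(w_1,w_2)/\D(w'_1,w'_2)$.

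Conversely, consider chains which repeatedly choose one of three loops of length $3$ at a base state. The probabilities are $(p_0,p_1,p_2)$ under the first parameter and $(q_0,q_1,q_2)$ under the second. In one graph, the choice is made at the first step. In another, the first step decides between loop $0$ and the pair $\{1,2\}$, and the second step decides between $1$ and $2$. Both models have the potential $\frac13\log\sum_lp_l^{t_1}q_l^{t_2}$. By Corollary \ref{cor:meaning}, their $F$-divergences must agree.

With $u=(q_1+q_2)/(p_1+p_2)$ and $v_l=q_l/(up_l)$, this means that
$$
\sum_{l=1,2}p_l\big(F(uv_l)-F(u)-F(v_l)\big)=0\quad\mbox{whenever}\quad\sum_{l=1,2}p_l(v_l-1)=0 .
$$
Hence $F(uv)-F(u)-F(v)$ is a multiple of $v-1$ for each $u>0$. By symmetry it equals $\alpha(u-1)(v-1)$ for a constant $\alpha$. Then the continuous function $F(x)-\alpha(x-1)$ turns products into sums, so it is a multiple of $\log x$. The normalization determines $F$.
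\end{proof}

\subsection{Scope of the simulation}
Our kernel uses the whole observed path, and we do not claim that it is causal or efficiently computable. The parameter set is finite, and the constants are not uniform in $d$. So the proof does not give one kernel for all members of an exponential family. For models which are not regular, we have not determined exactly when the loss is bounded. Proposition \ref{prop:log} suggests that the answer depends on the ranks of the two Fisher metrics along the faces of $A_0,\dots,A_d$ on which $\psi$ touches $R\psi'$.

\end{document}
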